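# Limits of Cut Selection for Robust Submodular Maximization with Small Exact Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wu and Küçükyavuz maximize the minimum of $m$ monotone submodular functions on $n$ elements by generating submodular inequalities, and they give two rules for generating fewer of them. We determine how far such rules can be improved on instances that have a small exact formulation. The measure of effort is the number of function evaluations needed for exact optimization. The scaling vector is given, and all other computation is free. We construct two-scenario instances with a cardinality constraint that are described exactly by **three** submodular inequalities, yet force every exact algorithm to make $\Omega(2^{n/2}/\sqrt n)$ evaluations. The exponent is optimal. A deterministic separation routine makes $2^{n/2+o(n)}$ evaluations whenever $m$ and the size of the smallest formulation are polynomial in $n$, whereas the two known rules can require $2^{n-o(n)}$ iterations. The obstruction is specific to the robust problem. For one scenario and any known constraints, a randomized method makes, with high probability, a number of evaluations polynomial in $n$ and the size of the smallest formulation.

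**Keywords:** robust optimization; submodularity; constraint generation; formulation size; oracle complexity

## 1 Introduction

This paper concerns exact methods for robust submodular maximization (RSM). Let $V=\{1,\dots,n\}$ and $[m]=\{1,\dots,m\}$. For each scenario $i\in[m]$, let $f_i:2^V\to\mathbb R$ be nondecreasing and submodular, with $f_i(\emptyset)=0$. We abbreviate $X\cup\{j\}$ and $X\setminus\{j\}$ by $X+j$ and $X-j$, and put $\rho^i_j(X)=f_i(X+j)-f_i(X)$. Given a nonempty family $\mathcal X\subseteq 2^V$, the problem is

$$\max_{X\in\mathcal X}F(X),\qquad F(X)=\min_{i\in[m]}f_i(X).\tag{1}$$

Problem (1) is due to Krause et al. (2008). Huang et al. (2023) also divide each function by a scalar $\alpha_i>0$. We take these scalars as given and absorb them into the functions.

For $S\subseteq V$, the submodular inequality of Nemhauser and Wolsey (1981) is $\eta\le\ell_{i,S}(X)$, where

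$$\ell_{i,S}(X)=f_i(S)-\sum_{j\in S\setminus X}\rho^i_j(V-j)+\sum_{j\in X\setminus S}\rho^i_j(S).\tag{2}$$

The function $\ell_{i,S}$ is affine in the incidence vector of $X$ and satisfies $\ell_{i,S}\ge f_i$. Delayed constraint generation (DCG) solves a master problem over some of these inequalities and adds more until the master value is attained.

Huang et al. (2023) accelerate DCG by two reductions. The *worst-scenario rule* uses, at an incumbent $X$, only scenarios that attain $F(X)$. The *exchange rule* replaces $X$ by another set $S$, whose inequality is meant to be equally good at $X$ and better elsewhere. Both rules help in their experiments on water networks. Ideally, some refinement of them would need few cuts whenever few cuts describe $F$. We ask how close one can come to this.

Call an inequality *tight* at $X$ if $\ell_{i,S}(X)=F(X)$. A collection of submodular inequalities is an *exact formulation* if it has a tight member at every $X\subseteq V$. Let $N$ be the smallest size of an exact formulation. Let $N_i$ be the same quantity for the single function $f_i$, so that $N\le\sum_iN_i$. An algorithm knows $\mathcal X$ and learns the functions through evaluations $f_i(X)$. We charge only for evaluations, so our lower bounds hold for any mixed-integer solver. One inequality (2) costs $O(n)$ evaluations.

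Earlier lower bounds do not answer the question. Nemhauser and Wolsey (1978) prove exponential evaluation bounds for one function by hiding its maximizer, with no restriction on formulation size. Jeroslow (1975) and Kaibel and Weltge (2015) show that certain integer sets have no small formulation in their original variables. The hardness results of Krause et al. (2008) and He and Kempe (2016) concern running time, and the lower bound of Bruggmann and Zenklusen (2019) hides the feasible family. The closest examples are the functions $\min\{|X|,\beta+|X\setminus R|,\alpha\}$ of Goemans et al. (2009) and Svitkina and Fleischer (2011). These have three-inequality formulations that cannot be *recovered* with polynomially many evaluations. As we show, however, a single function with a small formulation can always be *maximized* with polynomially many.

Our results are organized as follows. Section 2.1 characterizes tight inequalities. Section 2.2 examines the two reductions, and includes a counterexample to the exactness of the exchange rule for general submodular functions. Sections 2.3–2.5 contain the three main results.

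- With two scenarios, $N\le3$ and a cardinality constraint, exact optimization can require $\Omega(2^{n/2}/\sqrt n)$ evaluations (Proposition 3).
- A randomized method makes, with high probability, a number of evaluations polynomial in $m$, $n$ and $\max_iN_i$ (Proposition 4). In particular, the lower bound has no single-scenario analogue.
- A deterministic separation routine makes $m\,2^{n/2+O(\sqrt n\log(nN))}$ evaluations on every instance (Proposition 5).

Section 3 removes the factor $2^{n/2}$ for the sensor placement model, and Section 4 concludes.

## 2 Models and Methods

### 2.1 Tight Submodular Inequalities

In this subsection we fix one function $f$ and omit its index.

**Definition 1.** Write $S\preceq W$ if $S\subseteq W$ and $f(W)=f(S)+\sum_{j\in W\setminus S}\rho_j(S)$.

**Lemma 1.** *For $S\subseteq W$, the following are equivalent:*

*(i) $S\preceq W$;*

*(ii) $\rho_j(S)=\rho_j(W-j)$ for all $j\in W\setminus S$;*

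*(iii) $f(W)=f(S)+\sum_{j\in W\setminus S}\rho_j(W-j)$.*

*Moreover, if $S\preceq W$ and $S\subseteq S'\subseteq W$, then $S'\preceq W$.*

*Proof.* Add the elements of $W\setminus S$ to $S$ in any order. The increment due to $j$ lies between $\rho_j(W-j)$ and $\rho_j(S)$, so (ii) implies (i) and (iii). Under (i), every increment equals its upper bound, and adding $j$ last gives (ii). Under (iii), every increment equals its lower bound, and adding $j$ first gives (ii). The last claim follows from (ii) and submodularity. ∎

The function $\bar f(X)=f(X)-\sum_{j\in X}\rho_j(V-j)$ is nondecreasing and submodular. Define

$$\operatorname{cl}(X)=\{j\in V:\bar f(X+j)=\bar f(X)\},$$

and call $X$ *closed* if $\operatorname{cl}(X)=X$. By submodularity, $\bar f(S\cup X)=\bar f(X)$ if and only if $S\subseteq\operatorname{cl}(X)$. The operator $\operatorname{cl}$ is monotone and idempotent, so intersections of closed sets are closed.

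**Lemma 2.** *(a) We have $\ell_S(X)=f(X)$ if and only if $S\preceq S\cup X$ and $S\subseteq\operatorname{cl}(X)$.*

*(b) If $S$ is closed and $S\preceq\operatorname{cl}(X)$, then $\ell_S(X)=f(X)$.*

*Proof.* The difference $\ell_S(X)-f(X)$ is the sum of the two nonnegative terms

$$f(S)+\sum_{j\in X\setminus S}\rho_j(S)-f(S\cup X)\qquad\text{and}\qquad\bar f(S\cup X)-\bar f(X).$$

This proves (a). For (b), let $W=\operatorname{cl}(X)$ and $j\in W\setminus S$. By Lemma 1 and the closedness of $S$,

$$\bar f(W)-\bar f(W-j)=\bar f(S+j)-\bar f(S)>0.$$

Since $\bar f(W)=\bar f(X)$, it follows that $j\in X$. Hence $S\cup X=W$, and (a) applies. ∎

### 2.2 Analyses of the Two Reductions

The worst-scenario rule shows that $N\le2^n$. When $m\ge n$, this bound is best possible up to a factor of two, even if arbitrary linear inequalities are allowed. The proof combines the parity argument of Jeroslow (1975) with the coloring of Graham and Sloane (1980).

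**Proposition 1.** *The largest value of $N$ over instances with $m$ scenarios and $n$ elements is $\Theta(\min\{m,n\}2^n/n)$. For some instance, every description of $\{(\eta,x)\in\mathbb R\times\{0,1\}^n:\eta\le F(x)\}$ by linear inequalities in $(\eta,x)$ has at least $\min\{m,n\}2^{n-1}/n$ members.*

*Proof.* Cooper et al. (2002) show that there is a family of $O(2^n/n)$ sets such that every subset of $V$ has the form $S$ or $S+j$ with $S$ in the family. Since $\ell_{i,S}$ agrees with $f_i$ at $S$ and at every $S+j$, we obtain $N=O(m2^n/n)$. Together with $N\le2^n$, this gives the upper bound.

For the lower bound we may assume $m\le n$. Color each set $X$ of odd size by $\sum_{j\in X}j \bmod n$, and let $c_1,\dots,c_m$ be the $m$ most frequent colors. Define $\varphi(0)=0$ and $\varphi(s+1)-\varphi(s)=2n-2\lfloor s/2\rfloor$. Let $f_i(X)=\varphi(|X|)+\psi_i(X)$, where $\psi_i$ is $0$ on even sets, $-1$ on odd sets of color $c_i$, and $1$ on other odd sets.

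These functions are nondecreasing. For distinct $j,j'\notin X$, the difference $\rho^i_j(X)-\rho^i_j(X+j')$ equals $2-\psi_i(X)-\psi_i(X+j+j')\ge0$ if $|X|$ is odd. If $|X|$ is even, it equals $\psi_i(X+j)+\psi_i(X+j')$, which is nonnegative because the two sets have different colors. Hence $f_i$ is submodular.

Let $X\ne X'$ be odd sets with colors among $c_1,\dots,c_m$ and $|X|\le|X'|$, and choose $j\in X'\setminus X$. The function $\varphi$ is concave and has equal slopes on both sides of each odd integer, so

$$F(X+j)+F(X'-j)\ge\varphi(|X|)+\varphi(|X'|)>F(X)+F(X').$$

Thus no affine upper bound on $F$ agrees with $F$ at both $X$ and $X'$. There are at least $m2^{n-1}/n$ such sets, and each needs its own inequality. ∎

Exponential savings are therefore possible only on particular instances, and this is the purpose of the exchange rule. For a worst scenario $f$ at $X$, the rule chooses $\tilde X\subseteq X$ and forms

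$$E=\{j\notin\tilde X:\rho_j(\{j'\})=0\text{ for some }j'\in\tilde X\}.$$

Provided that $f(\tilde X)=f(E)+\sum_{j\in\tilde X}\rho_j(E)$, it uses the inequality at $S=E\cup(X\setminus\tilde X)$. Huang et al. (2023) deduce tightness from their third lemma, which in our notation reads

$$S\preceq W\quad\Longrightarrow\quad S\cup Z\preceq W\cup Z\quad\text{for all }Z\subseteq V.\tag{3}$$

Property (3) holds in their application (see Section 3). It fails for $f(X)=\min\{|X|,2\}$ with $S=\emptyset$, $W=\{1,2\}$ and $Z=\{3\}$. The next proposition measures the resulting loss.

**Proposition 2.** *Every set $S$ allowed by the exchange rule satisfies $\ell_S(X)\le2f(X)$. For each integer $r\ge2$, there is a single-scenario instance on which a formulation with one allowed inequality for every $X\subseteq V$ overestimates the optimal value by the factor $2-1/r$.*

*Proof.* We have $f(S)\le f(X\cup E)=f(X)$ and $\sum_{j\in\tilde X}\rho_j(S)\le\sum_{j\in\tilde X}\rho_j(E)\le f(\tilde X)\le f(X)$. This gives the first claim.

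For the second, take $n=2r-1$, $\mathcal X=2^V$ and $f(X)=\min\{|X|,r\}$. For each $X$, choose $\tilde X$ of size $\min\{|X|,r\}$. Then $E=\emptyset$, the proviso holds, and $|S|\le r-1$. Every chosen inequality has $\ell_S(V)=2r-1$, while the optimal value is $r$. ∎

The two rules can also miss a small formulation when all their cuts are tight.

**Example 1.** Let $n=2k\ge4$ and $\mathcal X=\{X:|X|\le k\}$. Put $f_1(X)=2k-1+\min\{|X|,k+1\}$ for $X\neq\emptyset$, and $f_2(X)=3|X|$. The optimal value is $3k-1$. The inequalities at $\emptyset$, at $V$ and at the singletons describe $f_1$, so $N_1\le n+2$, while $N_2=1$.

Start DCG with the inequalities at $\emptyset$, as Huang et al. (2023) do. While the master value is $3k$, each incumbent has $k$ elements. For $f_1$, the exchange rule has $E=\emptyset$ and permits only $|\tilde X|\le1$, so $|S|\in\{k-1,k\}$. At a $k$-set $X'$, we have $\ell_{1,S}(X')\ge3k$ unless $S\subseteq X'$. Each cut therefore disposes of at most $k+1$ of the $k$-sets. The method takes at least $\binom{2k}{k}/(k+1)=2^{n-o(n)}$ iterations.

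### 2.3 A Lower Bound for Two Scenarios

We now show that no rule avoids exponential effort. Besides hiding a maximizer in the usual way, we hide the set whose inequality would rule that maximizer out. This set consists of elements that no optimal solution uses. A second, modular scenario masks the sets on which the first scenario is hard to describe.

Let $k\ge2$, and split $V$ into parts $A$ and $B$ with $2k$ elements each. We write subsets of $V$ as pairs $(X,Y)$ with $X\subseteq A$ and $Y\subseteq B$. The constraint is $|X|+|Y|\le k$. Put

$$t(X)=\max\{k-|X|,0\},\qquad C=16k^5+k^2,\qquad a=16k^4+k+2,$$

so that $ak=C+2k$. For a function $b$ specified below, let

$$g(X,Y)=C+\min\{|X|,k+1\}-4k^2\,t(X)\,(2k-|Y|)^2-b(X,Y),$$

$$f_1(X,Y)=g(X,Y)+k|Y|,\qquad f_2(X,Y)=a|X|.$$

For $k$-sets $U\subseteq B$ and $Z\subseteq A$, we define three instances.

- In $I_0$, let $b(X,Y)=t(X)^2$ everywhere.
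- In $I(U)$, let $b(X,Y)=0$ if $Y=U$, and $b(X,Y)=t(X)^2$ otherwise.
- In $I(U,Z)$, let $b(X,Y)=-1$ if $X=Z$, let $b(X,Y)=0$ if $Y=U$ and $X\not\subseteq Z$, and let $b(X,Y)=t(X)^2$ otherwise.

All function values are integers of order $O(n^5)$.

**Lemma 3.** *In each instance, $g$ and $f_1$ are nondecreasing and submodular, and they vanish at $\emptyset$. Moreover, $g(V-j)=g(V)$ for every $j\in V$.*

*Proof.* The choice of $C$ gives $g(\emptyset,\emptyset)=0$. Fix $W=(X,Y)$ and distinct $j,j'\notin W$. For a set function $h$, write

$$\Delta h=h(W+j)+h(W+j')-h(W)-h(W+j+j').$$

We show that $\Delta g\ge0$.

*Case 1: $j'\in B$.* If $|X|\ge k$, none of the four values of $g$ depends on its second argument, so $\Delta g=0$. Suppose $|X|<k$. The term $-4k^2t(X)(2k-|Y|)^2$ contributes $8k^2t(X)$ to $\Delta g$ if $j\in B$, and $4k^2(4k-2|Y|-1)$ if $j\in A$. Both quantities are at least $4k^2$. Since $-1\le b\le k^2$, we have $|\Delta b|\le2k^2+2\le4k^2$. The remaining terms contribute zero.

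*Case 2: $j,j'\in A$.* Here $Y$ is fixed, and $-t(X)$ is a concave function of $|X|$. It therefore suffices to treat $h(X)=\min\{|X|,k+1\}-b(X,Y)$. The marginals of $h$ are at least $1$ at sets of size $k-1$, lie in $\{0,1\}$ at sets of size $k$, and vanish at larger sets. This settles the case $|X|\ge k-1$.

For $|X|\le k-2$, we need $\Delta b\le0$. If none of the four sets falls under a clause that sets $b=0$ for $Y=U$, then $\Delta b\in\{-2,-1\}$. If all four do, then $\Delta b=0$. Otherwise the instance is $I(U,Z)$, with $Y=U$, $X\subseteq Z$ and, say, $j'\notin Z$. Then $\Delta b=b(X+j,U)-b(X,U)\le0$.

Thus $g$ is submodular. It equals $C+k+1$ whenever $|X|\ge k+1$, so $g(V-j)=g(V)$ for all $j$. By submodularity, all marginals of $g$ are then nonnegative. The claims for $f_1$ follow. ∎

**Lemma 4.** *The instance $I(U)$ has $N\le3$ and optimal value $C+k$. The instance $I(U,Z)$ has $N\le k+2$ and optimal value $C+k+1$, attained only at $(Z,\emptyset)$.*

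*Proof.* We first use the two inequalities

$$\ell_{2,\emptyset}(X,Y)=a|X|=f_2(X,Y),\qquad \ell_{1,V}(X,Y)=C+k+1+k|Y|.$$

One of them is tight in each of the following cases.

- If $|X|\le k-1$, then $f_1(X,Y)\ge g(X,\emptyset)=|X|(16k^4+2k+1-|X|)\ge a|X|$, so $F=f_2$.
- If $|X|=k$ and $Y\ne\emptyset$, then $f_1(X,Y)\ge C+2k=ak$, so $F=f_2$.
- If $|X|\ge k+1$, then $f_1=\ell_{1,V}$, so $F=\min\{\ell_{1,V},\ell_{2,\emptyset}\}$.

It remains to consider $(X,\emptyset)$ with $|X|=k$. At these sets $F=f_1=C+k$, except that $F(Z,\emptyset)=C+k+1$ in $I(U,Z)$, where $\ell_{1,V}$ is tight. By Lemma 3 we have $\bar f_1=g$. Since $g(X,\cdot)$ is constant, $B$ lies in the closure of $(X,\emptyset)$ for $f_1$.

In $I(U)$, the function $g(\cdot,U)$ is affine on the subsets of $X$. Hence $U\preceq U\cup X$, and $\ell_{1,U}$ is tight at $(X,\emptyset)$ by Lemma 2(a). This one inequality completes the formulation.

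In $I(U,Z)$, suppose $X\ne Z$ and choose $j\in X\setminus Z$. The function $g(\cdot,U)$ is affine on the sets between $\{j\}$ and $X$, so $\ell_{1,U+j}$ is tight at $(X,\emptyset)$. The $k$ inequalities with $j\in A\setminus Z$ complete the formulation.

Finally, a feasible set with $|X|<k$ has value at most $a(k-1)<C+k$. This gives the claims about optima. ∎

**Proposition 3.** *Let $n=4k\ge8$ and $R=\binom{2k}{k}=\Theta(2^{n/2}/\sqrt n)$. Consider randomized algorithms for Problem (1) with two scenarios and the constraint that at most $k$ elements are chosen.*

*(a) Suppose an algorithm returns the optimal value with probability at least $2/3$ on every instance with $N\le k+2$. Then it makes at least $R/72$ evaluations in expectation on some instance with $N\le3$.*

*(b) Suppose an algorithm makes at most $Q$ evaluations. Then on some instance with $N\le k+2$, it returns an optimal solution with probability at most $(2Q+1)/R$.*

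*Proof.* Choose $U$ and $Z$ independently and uniformly. Run the algorithm with the same random bits on $I_0$, $I(U)$ and $I(U,Z)$. The three instances agree at $(X,Y)$ unless $Y=U$ or $X=Z$, and the run on $I_0$ does not depend on $(U,Z)$. With probability at least $1-2Q/R$, none of its first $Q$ evaluations has $Y=U$ or $X=Z$. On this event, the three runs coincide until they stop or request evaluation number $Q+1$.

For (b), the output on $I_0$ equals $(Z,\emptyset)$ with probability at most $1/R$. Lemma 4 and averaging over $(U,Z)$ give the claim.

For (a), take $Q=\lfloor R/12\rfloor$. With probability at least $1/3$, the answers on $I(U)$ and $I(U,Z)$ are both correct, and hence different. With probability at least $1/3-2Q/R\ge1/6$, the runs also coincide as above. In that case the run on $I(U)$ makes at least $Q+1\ge R/12$ evaluations. Averaging over $U$ completes the proof. ∎

The construction relies on the failure of (3). In $I(U)$, the inequality $\ell_{1,U}$ is tight at every optimal solution. If one element of $B$ is added to $U$, the resulting inequality is tight at none of them.

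### 2.4 An Analysis of a Special Case of RSM

We next suppose that each scenario has a small formulation of its own, which includes the case $m=1$ with small $N$. By Lemma 2, a single inequality agrees with $f$ on a family of closed sets whenever their intersection $S$ satisfies $S\preceq W$ for every member $W$. There are too many families to test them all. We show that tests on five sets at a time suffice, provided that they are repeated on the resulting intersections.

The following standard expander construction, in the manner of Pinsker (1973), keeps the number of intersections small.

**Lemma 5.** *Let $K,H$ be positive integers and $q=400KH$. There is a list of $Kq$ quadruples from $[q]$ such that, for each $y\le H$, any $y$ members of the list together have at least $2y$ distinct entries.*

*Proof.* Choose all entries independently and uniformly. The probability that some $y$ quadruples have all their entries in a set of size $2y$ is at most

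$$\binom q{2y}\binom{Kq}{y}\Big(\frac{2y}q\Big)^{4y}\le\Big(\frac{4e^3Ky}{q}\Big)^y\le4^{-y}.$$

The sum over $1\le y\le H$ is less than one. ∎

**Lemma 6.** *Suppose a single function $f$ has an exact formulation with at most $K$ inequalities. Let $H=2^d$ with $d\ge1$, and let $M=400K^2H$. Given $K$ and closed sets $Z_1,\dots,Z_M$, not necessarily distinct, $O(dnM^5)$ evaluations suffice to find a closed set $S$ with $S\preceq Z_p$ for at least $H$ indices $p$.*

*Proof.* Call a list of sets *compatible* if, for any choice of at most five members, their intersection $D$ satisfies $D\preceq W$ for each chosen member $W$.

Every list of $M$ closed sets has a compatible sublist of length $q=M/K$. Indeed, some inequality $\ell_T$ of the formulation agrees with $f$ at $q$ members. By Lemma 2(a), $T\preceq W$ for each of these members $W$. Their intersections contain $T$, so Lemma 1 gives compatibility. We can find a compatible sublist of length $q$ by exhaustive search, after evaluating $f$ and its marginals at all intersections of at most five members. This takes $O(nM^5)$ evaluations.

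Let $\mathcal L_0=(Z_1,\dots,Z_M)$. For $s=0,\dots,d-1$, find a compatible sublist $\mathcal K_s$ of $\mathcal L_s$ and index it by $[q]$. Form $\mathcal L_{s+1}$ by intersecting members of $\mathcal K_s$ according to the quadruples of Lemma 5. Each new list again consists of $M$ closed sets. Call the members used in an intersection its *parents*, and let $S$ be any member of $\mathcal L_d$. By repeated use of Lemma 5, the ancestors of $S$ occupy at least $2^d=H$ positions in $\mathcal L_0$.

Let $D_s$ be the intersection of all members of $\mathcal K_s$. Every member of $\mathcal L_{s+1}$ contains $D_s$, so $D_0\subseteq D_1\subseteq\dots\subseteq D_{d-1}$. If $W\in\mathcal L_{s+1}$ has a parent $W'$, then $W\preceq W'$ by compatibility. We claim that also

$$\rho_j(W-j)=\rho_j(W'-j)\qquad\text{for all }j\in W\setminus D_s.\tag{4}$$

Some member $W''$ of $\mathcal K_s$ omits $j$. Compatibility, applied to $W''$ and the parents of $W$, gives $W\cap W''\preceq W'$. Hence $\rho_j(W\cap W'')=\rho_j(W'-j)$. Since $W\cap W''\subseteq W-j\subseteq W'-j$, submodularity yields (4).

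Now take a chain of parents $S=W_d\subseteq W_{d-1}\subseteq\dots\subseteq W_0$. An element $j\in W_s\setminus W_{s+1}$ lies outside $D_s$, and therefore outside $D_0,\dots,D_{s-1}$. Repeated use of (4) gives $\rho_j(W_s-j)=\rho_j(W_0-j)$. Applying Lemma 1(iii) to each relation $W_{s+1}\preceq W_s$, we obtain

$$f(W_0)-f(S)=\sum_{s=0}^{d-1}\ \sum_{j\in W_s\setminus W_{s+1}}\rho_j(W_s-j)=\sum_{j\in W_0\setminus S}\rho_j(W_0-j).$$

By Lemma 1, $S\preceq W_0$. This holds for every ancestor $W_0$ of $S$ in $\mathcal L_0$. ∎

We use Lemma 6 as a separation routine on random solutions of the master problem. The sampling scheme is in the spirit of Clarkson (1995), and the union bound is the Occam argument of Blumer et al. (1987).

**Proposition 4.** *There is a randomized algorithm for Problem (1), with arbitrary known $\mathcal X$, that stops only with an optimal solution and submodular inequalities that certify it. With probability at least $1-2^{-n}$, it stops after a number of evaluations polynomial in $m$, $n$ and $\max_iN_i$. It need not know the numbers $N_i$.*

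*Proof.* Suppose first that a bound $K\ge\max_iN_i$ is known. Let $H$ be the least power of two with $H\ge n+\log_2m+1$. Put $M=400K^2H$ and $\gamma=1/(2200mK^2)$.

The algorithm maintains a collection $\mathcal C$ of submodular inequalities, initially empty, and the best value $LB$ found so far, initially that of any feasible set. Let

$$\mathcal P=\{X\in\mathcal X:\ell(X)>LB\text{ for all }\ell\in\mathcal C\}.$$

If $\mathcal P$ is empty, then $\mathcal C$ certifies that $LB$ is optimal. Otherwise we perform the following round. All samples are independent and uniform in the family $\mathcal P$ at the start of the round, and drawing them requires no evaluations.

1. Draw $mM$ samples. Select $M$ of them that share a worst scenario $i$. Apply Lemma 6 to their closures for $f_i$, and add the resulting inequality $\ell_{i,S}$ to $\mathcal C$.
2. Draw $\lceil2/\gamma\rceil$ further samples, evaluate $F$ at them, and update $LB$.

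By Lemma 2(b), the new inequality is tight at $H$ or more samples of Step 1. Consider a fixed inequality that is tight on less than a fraction $\gamma$ of $\mathcal P$. It is tight at $H$ or more samples with probability at most

$$\binom{mM}{H}\gamma^H\le(400e\,mK^2\gamma)^H\le2^{-H}.$$

There are at most $m2^n$ submodular inequalities. Hence, with probability at least $1/2$, the new one is tight at $\gamma|\mathcal P|$ or more members of $\mathcal P$.

Independently, with probability at least $1-1/e>1/2$, Step 2 draws one of the $\lceil\gamma|\mathcal P|/2\rceil$ best members of $\mathcal P$. Fewer than $\gamma|\mathcal P|/2$ members then have value above $LB$. When both events occur, at least $\gamma|\mathcal P|/2$ members leave $\mathcal P$.

Each round thus multiplies the expected size of $\mathcal P$ by at most $1-\gamma/8$. After $\lceil16n/\gamma\rceil$ rounds, $\mathcal P$ is nonempty with probability at most $2^ne^{-2n}\le2^{-n}$. Every round uses polynomially many evaluations.

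If no bound is known, run this many rounds for each of $K=1,2,4,\dots$, and skip the cut whenever no compatible sublist of the required length exists. The analysis applies to the first guess with $K\ge\max_iN_i$. ∎

Lemma 6 needs the formulation to describe $f_i$ at all the intersections it forms. A formulation of $F$ need only describe $f_i$ where scenario $i$ is the worst. Proposition 3 shows that this difference is essential.

### 2.5 An Algorithm That Attains the Exponent

Finally, we match the exponent of Proposition 3 within ordinary DCG. Algorithm 1 intersects earlier incumbents, as Angluin et al. (1992) do with counterexamples. Its balance between large and small steps resembles that of Bshouty (1996). We write $\operatorname{cl}_i$ for the closure operator of $f_i$.

**Algorithm 1** (with an integer parameter $1\le r\le n$).

1. Let $\mathcal C=\{\ell_{i,\emptyset}:i\in[m]\}$.
2. Solve $\max\{\eta:X\in\mathcal X,\ \eta\le\ell(X)\text{ for all }\ell\in\mathcal C\}$ and obtain $(\bar\eta,\bar X)$. If $\bar\eta=F(\bar X)$, return $\bar X$. Otherwise, record $\bar X$.
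3. For each $i\in[m]$ and each collection of at most $r$ recorded sets that includes $\bar X$, let $D$ be the intersection of their closures under $\operatorname{cl}_i$. For each $D'\subseteq D$ with $|D\setminus D'|\le n/r$:
   - if $|D'|\le n/2$, add $\ell_{i,S}$ to $\mathcal C$ for all $S\subseteq D'$;
   - otherwise, add $\ell_{i,S}$ to $\mathcal C$ for all $S\supseteq D'$.
4. Go to Step 2.

**Proposition 5.** *Algorithm 1 solves Problem (1) with at most $Nr+1$ master problems and*

$$O\big(mn\,(eN)^r(er)^{n/r}\,2^{n/2}\big)$$

*evaluations. For $r=\lceil\sqrt n\rceil$, this is $m\,2^{n/2+O(\sqrt n\log(nN))}$.*

*Proof.* Fix an exact formulation of size $N$, and assign each recorded set to a member that is tight at it. Suppose that $X_1,\dots,X_{r+1}$, in order of recording, are assigned to the same inequality $\ell_{i,S}$. Then $f_i(X_p)=F(X_p)$ for every $p$. By Lemma 2(a), the decreasing sets

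$$D_p=\operatorname{cl}_i(X_1)\cap\dots\cap\operatorname{cl}_i(X_p)$$

all contain $S$. For some $p\le r$ we have $|D_p\setminus D_{p+1}|\le n/r$, so Step 3 treated $D'=D_{p+1}$ when $X_p$ was recorded. Since

$$S\subseteq D'\subseteq\operatorname{cl}_i(X_{p+1}),\tag{5}$$

it added the inequality of $f_i$ at $S$ or the one at $\operatorname{cl}_i(X_{p+1})$. Both are tight at $X_{p+1}$, the second by Lemma 2. The algorithm would therefore have stopped at $X_{p+1}$ instead of recording it, a contradiction.

Hence at most $Nr$ sets are recorded, and they form at most $(eN)^r$ collections of size at most $r$. Each collection and scenario gives at most $(er)^{n/r}$ sets $D'$. Each $D'$ gives at most $2^{n/2}$ inequalities. Every inequality and every closure costs $O(n)$ evaluations. ∎

Propositions 3 and 5 together determine the exponent.

**Corollary 1.** *Fix $m\ge2$ and $c\ge1$, and let $n$ range over multiples of four. Among exact algorithms for Problem (1), the best worst-case number of evaluations on instances with $N\le n^c$ is $2^{n/2+o(n)}$. This holds for deterministic and for randomized algorithms, and under cardinality constraints as well as arbitrary known constraints.*

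## 3 An Application to Water Sensor Placement

In the outbreak detection model used by Huang et al. (2023), the damage avoided for one contamination source is the largest amount avoided by any single chosen sensor. Splitting this maximum into levels shows that each scenario is a weighted coverage function,

$$f_i(X)=\sum_uw_u\min\{1,|X\cap V_u|\},\qquad w_u>0,\quad V_u\subseteq V.$$

For such a function and $S\subseteq W$, we have $S\preceq W$ exactly when every $V_u$ disjoint from $S$ meets $W$ at most once. This condition persists when a set $Z$ is added to both $S$ and $W$. The model therefore has property (3).

**Proposition 6.** *Suppose every $f_i$ has property (3). Then the exchange rule produces an inequality that is tight at the incumbent. Moreover, Step 3 of Algorithm 1 need only add $\ell_{i,D'}$ for each $D'$. With $r=\lceil\sqrt n\rceil$, this variant solves Problem (1) with $m\,2^{O(\sqrt n\log(nN))}$ evaluations.*

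*Proof.* In the exchange rule, $f(E\cup\tilde X)=f(\tilde X)$, so the proviso states that $E\preceq E\cup\tilde X$. Property (3) gives $S\preceq S\cup X$. Since also $S\subseteq\operatorname{cl}(X)$, Lemma 2(a) gives tightness.

In the proof of Proposition 5, we have $S\preceq S\cup X_{p+1}$ by Lemma 2(a). Properties (3) and (5) give $D'\preceq D'\cup X_{p+1}$ and $D'\subseteq\operatorname{cl}_i(X_{p+1})$. Thus $\ell_{i,D'}$ is itself tight at $X_{p+1}$, and the same count applies without the factor $2^{n/2}$. ∎

The first assertion is the argument of Huang et al. (2023), with (3) made a hypothesis. It shows that the counterexample of Proposition 2 does not affect their sensor placement model.

## 4 Conclusion

For one submodular function, a small exact formulation allows optimization with polynomially many evaluations. For the minimum of two functions, even a formulation with three inequalities does not. On instances with polynomially many scenarios and polynomial-size formulations, better cut selection lowers the worst-case effort of the known reductions from $2^{n-o(n)}$ to $2^{n/2+o(n)}$ evaluations, and no exact method has a smaller exponent.

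These results concern exact optimization. The optimal values in Lemma 4 differ by a relative amount $\Theta(n^{-5})$, so they imply no constant-factor inapproximability. The upper bounds count evaluations and do not bound the time spent on master problems or sampling. We leave open whether the subexponential bound of Proposition 6 can be made polynomial for sensor placement.
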